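# Non-Euclidean Broximal Point Method: Sharp Superlinear Rates and Finite Termination

Claude

*Autonomous unpublished manuscript*

## Abstract

The Non-Euclidean Broximal Point Method (BPM) of Gruntkowska and Richtárik (2025) minimizes a convex function over successive balls of an arbitrary norm. Its analysis gives a linear rate, whereas the Euclidean method converges superlinearly and terminates. We recover both properties in every $d$-dimensional normed space, with absolute constants. If the radius is $t$ and the iterates stay within distance $\rho t$ of a minimizer, the relative gap after $K$ steps is at most $\exp(-c(K/\rho)^{(d+1)/(d-1)})$, and it vanishes once $K>(48\rho)^{(d+1)/2}$. Both bounds are sharp: for large $d$ and all $\rho$ between a constant and $e^{\sqrt d}$, the $\ell_\infty$ norm attains them up to the values of the constants. The upper bounds cover arbitrary radii. We also find the exact dimension-free worst case of the gap and of the gradient norm in terms of the initial distance.

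## 1 Introduction

The choice of norm has become a design decision in the training of neural networks. Optimizers such as Muon (Jordan et al., 2024) and Scion (Pethick et al., 2025) minimize a linear model of the loss over a spectral norm ball. Sign descent does the same over an $\ell_\infty$ ball.

Replacing the model by the loss itself gives an idealized algorithm, the Broximal Point Method. With Euclidean balls, it reaches a minimizer of a convex function in finitely many steps (Gruntkowska et al., 2025), and the gap decreases superlinearly until then (Richtárik and Li, 2026). Both proofs use the decrease of the distance to a minimizer.

Gruntkowska and Richtárik (2025) extended the method to arbitrary norms. They proved a contraction of the gap, but also showed that the distance may grow, so the Euclidean arguments do not apply. This leaves a question:

> *How fast does BPM converge in a general norm, and how many steps does it need to terminate?*

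We answer it with upper bounds valid in every norm, and with lower bounds that match them in high dimension.

### 1.1 Outline

Section 2 fixes the setting and recalls the known guarantees. Section 3 presents the main result (Theorem 2) and its sharpness (Theorems 3 and 5). Section 4 discusses related work, and Section 5 concludes. The proofs are in the appendix.

## 2 Foundations

Let $\mathcal S$ be a real inner product space of dimension $d\ge2$, equipped with an arbitrary norm $\|\cdot\|$. We write $\|\cdot\|_\star$ for the dual norm and $\mathcal B(x,t)=\{z:\|z-x\|\le t\}$. Distances are measured in $\|\cdot\|$, and $[x]_i$ denotes a coordinate of $x$.

Throughout, $f:\mathcal S\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, with minimum value $f_\star$ and nonempty solution set $\mathcal X_\star$. We fix $x_\star\in\mathcal X_\star$ and $x_0\in\operatorname{dom}f\setminus\mathcal X_\star$. Given radii $t_k>0$, Non-Euclidean BPM selects any
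$$x_{k+1}\in\operatorname*{arg\,min}_{z\in\mathcal B(x_k,t_k)}f(z).$$
We put $\Delta_k=f(x_k)-f_\star$ and $S_k=\sum_{i<k}t_i$. The gaps $\Delta_k$ are nonincreasing.

### 2.1 From Euclidean to Non-Euclidean Guarantees

Suppose that the norm is Euclidean, $t_k\equiv t$, and $\|x_0-x_\star\|\le\rho t$. Then the method terminates within $\lceil\rho^2\rceil$ steps (Gruntkowska et al., 2025), and $\Delta_K\le e^{-2(K/\rho)^2}\Delta_0$ (Richtárik and Li, 2026, Theorem 3.4). For general norms, the following is known.

**Theorem 1** (Gruntkowska and Richtárik, 2025). *If $\mathcal B(x_k,t_k)$ meets $\mathcal X_\star$, then $x_{k+1}\in\mathcal X_\star$. Otherwise $\|x_{k+1}-x_k\|=t_k$ and*
$$\Delta_{k+1}\le\Big(1+\frac{t_k}{\|x_{k+1}-x_\star\|}\Big)^{-1}\Delta_k .$$
*If $f$ is differentiable, then $\|\nabla f(x_k)\|_\star$ is nonincreasing and $\sum_{k<K}t_k\|\nabla f(x_{k+1})\|_\star\le\Delta_0$.*

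For a constant radius and iterates in $\mathcal B(x_\star,\rho t)$, this yields $\Delta_K\le(1+1/\rho)^{-K}\Delta_0$. It gives no bound on the number of steps to termination.

## 3 Beyond Linear Convergence

### 3.1 Replacing the Distance: Lessons from Convex Geometry

A step need not approach $x_\star$, but it always cuts a cap off the convex hull of the remaining iterates. We measure this progress by the volume of a neighborhood of the hull and by its average support function. A wide cap removes much volume, while a narrow cap lowers the support function in many directions. The product of the two losses is controlled by the depth of the cap, whatever its shape and whatever the norm.

### 3.2 Theoretical Guarantees

Let $R_0\le R_1\le\cdots$ be any numbers with $R_k\ge\|x_k-x_\star\|$, and set
$$\tau_k=\frac{t_k}{R_k},\qquad T_K=\sum_{k<K}\tau_k .$$
One can always take $R_k=\max_{i\le k}\|x_i-x_\star\|$. Thus our main result has the same hypotheses as Theorem 1.

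**Theorem 2.** *For every norm, all positive radii and every $K\ge1$, the iterates of Non-Euclidean BPM satisfy the following.*

*(i) **Finite termination.** If $\sum_{k<K}\tau_k^{(d+1)/2}>48^{(d+1)/2}$, then $x_K\in\mathcal X_\star$.*

*(ii) **Superlinear convergence.** We have $\Delta_K\le\theta_K\Delta_0$, where*
$$\theta_K=\min\Big\{\prod_{k<K}(1-\tau_k)_+,\ \ 2^{-(T_K/288)^{(d+1)/(d-1)}}\Big\}.$$

*(iii) **Gradient convergence.** If $f$ is differentiable, then, with $\theta_0=1$,*
$$\|\nabla f(x_K)\|_\star\le\Delta_0\min_{0\le J<K}\frac{\theta_J}{S_K-S_J}.$$

Suppose that $t_k\equiv t$ and
$$\{x:f(x)\le f(x_0)\}\subseteq\mathcal B(x_\star,\rho t).\tag{1}$$
Such a $\rho$ exists whenever $\mathcal X_\star$ is bounded. Taking $R_k=\rho t$, we see that the method terminates within $(48\rho)^{(d+1)/2}+1$ steps. It reaches $\Delta_K\le\varepsilon\Delta_0$ as soon as
$$K\ge288\,\rho\,\big(\log_2(1/\varepsilon)\big)^{(d-1)/(d+1)} .$$
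The count obtained from Theorem 1 is of order $\rho\log(1/\varepsilon)$.

Without any boundedness, we may take $R_k=D+S_k$ with $D\ge\|x_0-x_\star\|$. Then $\tau_k\ge\ln(R_{k+1}/R_k)$, so $T_K\ge\ln(1+S_K/D)$. Hence the gap decays faster than every power of $1/S_K$ as $S_K\to\infty$.

### 3.3 Why the Dimension Matters: A Matching Lower Bound

The Euclidean exponents do not depend on $d$. In general norms, the dependence in Theorem 2 is necessary.

**Theorem 3.** *There are absolute constants $C$ and $d_0$ with the following property. Let $d\ge d_0$ and $2C\le\rho\le e^{\sqrt d}$, and let $K$ be an integer with $\rho\le K\le(\rho/C)^{(d+1)/2}$. Then there are a Lipschitz convex function $f$ on $(\mathbb R^d,\|\cdot\|_\infty)$ with a unique minimizer, a point $x_0$, and a constant radius $t$ such that (1) holds and*
$$\Delta_K\ge\exp\big(-C(K/\rho)^{(d+1)/(d-1)}\big)\Delta_0 .$$
*Each of the first $K$ subproblems has a unique solution. The same lower bound holds for the spectral norm on $d\times d$ matrices.*

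Theorems 2 and 3 together determine the worst case.

**Corollary 4.** *Over all $d$-dimensional norms and all constant-radius runs satisfying (1), let $\mathcal E_K$ be the supremum of $\Delta_K/\Delta_0$, and let $\mathcal N$ be the largest number of steps to termination. In the range of Theorem 3,*
$$\ln\frac1{\mathcal E_K}=\Theta\big((K/\rho)^{(d+1)/(d-1)}\big),\qquad \mathcal N^{2/(d+1)}=\Theta(\rho),$$
*with absolute implied constants.*

While $K/\rho\le2^d$, the lower bound has the form $e^{-O(K/\rho)}$. The superlinear phase can therefore be delayed for exponentially many steps, and no tie-breaking rule prevents this. Taking $\rho=e^{\sqrt d}$ also shows that the exponent in Theorem 2(i) cannot be lowered to $cd$ for any fixed $c<1/2$, even if $48$ is replaced by a polynomial in $d$.

### 3.4 What the Initial Distance Alone Guarantees

One cannot replace $R_k$ by the initial distance. In dimension $K$, the bounds obtained from $R_k=D+S_k$ are exact.

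**Theorem 5.** *Let $D>0$ and $R_k=D+S_k$, and assume $t_k<R_k$ for $k<K$. Put $\Pi_J=\prod_{k<J}(1-t_k/R_k)$. Over all runs in $(\mathbb R^K,\|\cdot\|_\infty)$ with these radii and $\|x_0-x_\star\|_\infty\le D$,*
$$\max\frac{\Delta_K}{\Delta_0}=\Pi_K,\qquad \sup_{f\text{ differentiable}}\frac{\|\nabla f(x_K)\|_1}{\Delta_0}=\min_{0\le J<K}\frac{\Pi_J}{S_K-S_J}.$$

For $t_k\equiv t<D$, the first quantity equals $(D-t)/(D+(K-1)t)$. So there is no linear rate depending only on $D/t$. The second quantity is at most $4D/(Kt)^2$, compared with $1/(Kt)$ from the gradient bound in Theorem 1.

## 4 Related Work

**Ball oracles.** Carmon et al. (2020) studied Euclidean ball oracles, and Adil et al. (2024) studied $\ell_p$ balls. Their accelerated methods choose other centers, so our lower bounds do not apply to them. The product bound in Theorem 2(ii) is the segment argument of Carmon et al., which Gruntkowska and Richtárik (2025) carried over to general norms. The new parts of Theorem 2 are (i) and the second bound in (ii).

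**Broximal methods.** Richtárik and Li (2026) give the closest analogues of our results, for the Euclidean norm. Abdikarimova et al. (2026) treat inexact Euclidean steps. Richtárik and Qian (2026) analyze the linearized method in general norms. The argument of their Theorem 3.1, with zero errors, gives $\Delta_K\le D\Delta_0/(D+S_K)$. Theorem 5 supplies the exact form of this bound, and Theorem 2 improves its order in each fixed dimension.

**Self-contracted curves.** Richtárik and Li use self-contraction to prove termination in $O_d(1+\rho)$ Euclidean steps. Bounded self-contracted curves have finite length in every finite-dimensional norm (Stepanov and Teplitskaya, 2017). However, Non-Euclidean BPM trajectories need not be self-contracted.

**Convex geometry.** In Euclidean space, the exponent $(d+1)/2$ appears in comparisons between the Hausdorff distance and integrals of support functions (Vitale, 1985). The idea of pairing a cap with a polar set through the volume product comes from polytope approximation (Arya et al., 2012; Naszódi et al., 2020). Lemma 2 adapts it to nested sets. Bolte et al. (2010) relate the length of descent curves to distances between level sets.

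**Worst-case constructions.** Prescribing a trajectory and then interpolating a convex function is standard in performance estimation (Taylor et al., 2017). We also use two standard probabilistic devices: random sign vectors and random torus rotations.

## 5 Conclusion

Superlinear convergence and finite termination survive in arbitrary norms. The Euclidean exponent $2$ becomes $(d+1)/(d-1)$ in the rate and $(d+1)/2$ in the step count, and the $\ell_\infty$ norm is extremal.

The constant-radius step count requires a bound on the distances to a minimizer. Corollary 4 is claimed only in the stated range, and not for fixed $d$ with $\rho\to\infty$. We have not optimized the absolute constants.

# Appendix

## A Useful Facts and Lemmas

Write $E^\circ=\{w:\langle w,y\rangle\le1\ \forall y\in E\}$ for the polar of $E$, and $h_E(w)=\max_{y\in E}\langle w,y\rangle$ for its support function.

**Fact 1.** *Every origin-symmetric convex body $E\subset\mathcal S$ satisfies*
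$$\frac{\pi^d}{d!}\le\operatorname{vol}(E)\operatorname{vol}(E^\circ)\le\frac{\pi^d}{\Gamma(d/2+1)^2}\le\frac{(2\pi)^d}{d!}.$$
*Every convex body $G\subset\mathcal S$ satisfies $\operatorname{vol}(G-G)\le4^d\operatorname{vol}(G)$.*

The lower bound is the Bourgain–Milman inequality with the constant of Kuperberg (2008). The upper bound is the Blaschke–Santaló inequality (Santaló, 1949). The last statement is due to Rogers and Shephard (1957).

**Lemma 1** (Segment argument). *If $\Delta_{k+1}>0$ and $f(z)\le f(x_{k+1})$, then $\|z-x_k\|\ge t_k$ and*
$$\Delta_k-\Delta_{k+1}\ge\frac{t_k}{\|z-x_k\|}\big(f(x_k)-f(z)\big).$$

*Proof.* If $\|z-x_k\|<t_k$, then $z$ is a local, hence global, minimizer with value $f(x_{k+1})$. This contradicts $\Delta_{k+1}>0$. For the inequality, compare $x_{k+1}$ with the point of $[x_k,z]$ at distance $t_k$ from $x_k$, and use convexity. ∎

**Lemma 2** (Removing caps). *Let $\nu=(d+1)/2$ and $y_1,\dots,y_N\in B:=\mathcal B(0,1)$. If*
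$$\operatorname{dist}\big(y_i,\operatorname{conv}\{0,y_{i+1},\dots,y_N\}\big)\ge\delta_i>0\qquad(1\le i\le N),$$
*then $\sum_i\delta_i^\nu\le48^\nu$.*

*Proof.* Put $A_i=\operatorname{conv}\{0,y_i,\dots,y_N\}+B$, so that $2B\supseteq A_1\supseteq\dots\supseteq A_{N+1}=B$. Define
$$V_i=\operatorname{vol}(A_i)-\operatorname{vol}(A_{i+1}),\qquad H_i=\int_{\frac32B^\circ}\big(h_{A_i}(w)-h_{A_{i+1}}(w)\big)\,dw .$$
The integrands are nonnegative, and telescoping gives
$$\sum_iV_i\le2^d\operatorname{vol}(B),\qquad\sum_iH_i\le(3/2)^{d+1}\operatorname{vol}(B^\circ).\tag{2}$$

Fix $i$ and write $\delta=\delta_i\le1$. By separation, there is $u$ with $\|u\|_\star=1$ and $\langle u,y_i-y\rangle\ge\delta$ for all $y\in\operatorname{conv}\{0,y_{i+1},\dots,y_N\}$. Choose $e\in B$ with $\langle u,e\rangle=1$, and put $a=y_i+e\in A_i$. Then
$$\langle u,a-y\rangle\ge\delta\qquad\text{for all }y\in A_{i+1}.\tag{3}$$

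Consider the cap $G=\{y\in A_i:\langle u,a-y\rangle\le\delta\}$ and its difference body $E=G-G$. The cap contains $\mathcal B(a-\frac\delta2e,\frac\delta2)$, so $E\supseteq\delta B$. By (3), the interior of $G$ misses $A_{i+1}$. Hence
$$V_i\ge\operatorname{vol}(G)\ge4^{-d}\operatorname{vol}(E).$$

Next, let $U=u+\frac\delta2E^\circ$, which is contained in $\frac32B^\circ$. Take $w\in U$ and $y\in A_{i+1}$. By (3), $\lambda=\delta/\langle u,a-y\rangle$ lies in $(0,1]$. The point $y'=a+\lambda(y-a)$ lies in $G$ and satisfies $\langle u,a-y'\rangle=\delta$. Since $a-y'\in E$,
$$\langle w,a-y\rangle=\lambda^{-1}\langle w,a-y'\rangle\ge\delta/2 .$$
Thus $h_{A_i}-h_{A_{i+1}}\ge\delta/2$ on $U$, and $H_i\ge(\delta/2)^{d+1}\operatorname{vol}(E^\circ)$.

Fact 1 now gives $V_iH_i\ge(\delta_i/2)^{d+1}(\pi/4)^d/d!$. By Cauchy–Schwarz, (2), and Fact 1 applied to $B$,
$$\Big(\sum_i\delta_i^\nu\Big)^2\le2^{d+1}\Big(\frac4\pi\Big)^dd!\,\Big(\sum_iV_i\Big)\Big(\sum_iH_i\Big)\le3\cdot48^d\le48^{2\nu}.\qquad∎$$

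## B Proof of the Main Theorem

Translate so that $x_\star=0$ and $f_\star=0$. We may assume $\Delta_K>0$, since otherwise all claims hold. Let $\nu=(d+1)/2$ and $y_k=x_k/R_k\in\mathcal B(0,1)$. For $j>k$, the point $R_ky_j$ lies on $[0,x_j]$, so
$$f(R_ky_j)\le\Delta_j.\tag{4}$$

**(i)** By (4) and convexity, $f\le\Delta_{k+1}$ on $R_k\operatorname{conv}\{0,y_{k+1},\dots,y_{K-1}\}$. By Lemma 1, this set is at distance at least $t_k$ from $x_k$. Lemma 2 therefore applies with $\delta_k=\tau_k$ and gives $\sum_{k<K}\tau_k^\nu\le48^\nu$. This is the contrapositive of (i).

**(ii)** Lemma 1 with $z=0$ gives $\Delta_{k+1}\le(1-\tau_k)\Delta_k$, which proves the product bound. With $L=\log_2(\Delta_0/\Delta_K)$, it also gives $T_K\le L$. It remains to show that
$$T_K\le288L^{1-1/\nu},\tag{5}$$
because $1-1/\nu=(d-1)/(d+1)$. This is immediate if $L\le1$, so assume $L>1$.

Partition $\{0,\dots,K-1\}$ into the intervals
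$$I_i=\{k<K:2^{-i-1}<\Delta_k/\Delta_0\le2^{-i}\},\qquad i\ge0.$$
At most $L+1$ of them are nonempty. Put $\lambda_i=2^{-i-2}\Delta_0$, and for $k\in I_i$ define
$$\delta_k=R_k^{-1}\operatorname{dist}\big(x_k,\{f\le\min(\lambda_i,\Delta_{k+1})\}\big).$$
Lemma 1 gives $\delta_k\ge\tau_k$.

If both $k$ and $k+1$ belong to $I_i$, then $\lambda_i<\Delta_{k+1}$. Applying Lemma 1 to a point of $\{f\le\lambda_i\}$ nearest to $x_k$, we get
$$\Delta_k-\Delta_{k+1}\ge\frac{\tau_k}{\delta_k}(\Delta_k-\lambda_i)\ge\lambda_i\frac{\tau_k}{\delta_k}.$$
These decreases sum to at most $2\lambda_i$. The last index of $I_i$ has $\tau_k/\delta_k\le1$, so $\sum_{k\in I_i}\tau_k/\delta_k\le3$. If $k_i$ maximizes $\delta_k$ over a nonempty $I_i$, then
$$\sum_{k\in I_i}\tau_k\le3\delta_{k_i}.$$

For $i'\ge i+2$ we have $\Delta_{k_{i'}}\le\min(\lambda_i,\Delta_{k_i+1})$. By (4), the points $y_{k_i}$ with $i$ even satisfy the hypothesis of Lemma 2 with the numbers $\delta_{k_i}$. So do those with $i$ odd. Hence $\sum_i\delta_{k_i}^\nu\le2\cdot48^\nu$. Hölder's inequality and $L+1\le2L$ give
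$$T_K\le3\sum_i\delta_{k_i}\le3(2L)^{1-1/\nu}\,2^{1/\nu}\cdot48=288L^{1-1/\nu},$$
which is (5).

**(iii)** Theorem 1, applied to the run started at $x_J$, gives $(S_K-S_J)\|\nabla f(x_K)\|_\star\le\Delta_J$. Now use (ii). ∎

## C Worst-Case Instances

In Sections C.1–C.3, for integers $n\ge2$ and $q\ge1$, we put
$$Q=10^6q^2,\qquad W=2nQ,\qquad N=q^{n-1}W,\qquad m=\lceil256\ln W\rceil .$$
We construct a lattice walk, turn it into a polygon, and then find a convex function on which BPM follows that polygon.

### C.1 A Well-Separated Walk

**Lemma 3.** *There are points $p_k\in\{0,\dots,Q-1\}^n$ and indices $r_k\in\{1,\dots,n\}$, for $k\in\mathbb Z$, such that:*

*(a) $p_{k+1}-p_k\in\{0,(-1)^ke_{r_k}\}$, where $e_r$ is the $r$-th basis vector;*

*(b) $\|p_j-p_k\|_2^2\ge1250W$ whenever $|j-k-\ell W|\le1$ for an integer $1\le\ell\le q^{n-1}$.*

*Proof.* Let $|a|_{\mathbb T}$ be the distance from $a$ to $\mathbb Z$. We claim that some $\alpha\in[0,1)^n$ satisfies
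$$\sum_{s\ne r}|\ell\alpha_s|_{\mathbb T}^2\ge\frac{n-1}{100q^2}\qquad(1\le r\le n,\ 1\le\ell\le q^{n-1}).\tag{6}$$
For uniform $\alpha$, the vector $\ell\alpha$ is uniform modulo $1$. The failure probability for one pair $(r,\ell)$ is thus at most the volume of an $(n-1)$-dimensional Euclidean ball of radius $\sqrt{n-1}/(10q)$. This volume is at most $(\sqrt{2\pi e}/(10q))^{n-1}<(2q)^{-(n-1)}$. There are $nq^{n-1}\le(2q)^{n-1}$ pairs, which proves the claim.

For $i\in\mathbb Z$, set $[p_{iW}]_s=\lfloor Q\{i\alpha_s\}\rfloor$, where braces denote the fractional part. Split the steps from time $iW$ to time $(i+1)W$ into $n$ blocks of length $2Q$. In block $r$, put $r_k=r$ and move coordinate $r$ to its next prescribed value by unit moves. Increase it only at even $k$, decrease it only at odd $k$, and otherwise wait. This gives (a).

For $s\ne r_k$, the $s$-th coordinates of $p_k$ and $p_{k+\ell W}$ are $\lfloor Q\{i\alpha_s\}\rfloor$ and $\lfloor Q\{(i+\ell)\alpha_s\}\rfloor$ for some integer $i$. They differ by at least $Q|\ell\alpha_s|_{\mathbb T}-1$. By (6), (a) and the triangle inequality,
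$$\|p_j-p_k\|_2\ge\Big(\frac Q{10q}-2\Big)\sqrt{n-1}\ge\frac{Q\sqrt n}{20q}=\sqrt{1250W}.\qquad∎$$

### C.2 A Long Polygon in the Maximum Norm

**Lemma 4.** *In $\mathbb R^{n+7m+6}$ there are points $v_0,\dots,v_N,v_\star$ and vectors $g_0,\dots,g_{N-1}$ with $\|g_k\|_1=1$ such that:*

*(a) $\|v_j-v_\star\|_\infty\le Q$;*

*(b) $\langle g_k,v_k-v_{k+1}\rangle=\|v_k-v_{k+1}\|_\infty=1$;*

*(c) $\langle g_k,v_k-v_j\rangle>3/2$ for $k+2\le j\le N$ and for $j=\star$.*

*Proof.* **Sign vectors.** Choose $\xi_1,\dots,\xi_W\in\{\pm1\}^m$ such that $c_{ij}=\langle\xi_i,\xi_j\rangle/m$ satisfies $|c_{ij}|\le1/8$ for $i\ne j$. Such vectors exist because, by Hoeffding's inequality, a random pair fails with probability at most $2e^{-m/128}\le2W^{-2}$. Extend $\xi_i$ and $c_{ij}$ to all integers with period $W$.

**A linear formula for squared distances.** With $r=r_k$, define $a_k\in\mathbb R^n$ and $z_k,b_k\in\mathbb R^{m+2}$ by
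$$[a_k]_s=\frac1n\Big(\frac{[p_k]_s-[p_k]_r}Q+2(-1)^k(1-c_{rs})\Big),$$
$$z_k=\frac1n\Big(\sum_s[p_k]_s,\ \sum_s[p_k]_s\,\xi_s,\ \frac{\|p_k\|_2^2}{2Q}\Big),\qquad b_k=\Big(\frac{[p_k]_r}Q-2(-1)^k,\ \frac{2(-1)^k}m\xi_r,\ -1\Big).$$
The entry $[a_k]_r$ is zero, and all other entries of $a_k$ have sign $(-1)^k$. Moreover,
$$\|a_k\|_1\le4,\qquad\|b_k\|_1\le6,\qquad\|z_{k+1}-z_k\|_\infty\le\tfrac1n\le\tfrac12,\qquad\|z_k-z_0\|_\infty\le Q.$$
Expanding gives $\langle a_k,p_j\rangle+\langle b_k,z_j\rangle=(2\langle p_k,p_j\rangle-\|p_j\|_2^2)/W$. Therefore
$$\langle a_k,p_k-p_j\rangle+\langle b_k,z_k-z_j\rangle=\|p_k-p_j\|_2^2/W.\tag{7}$$

**The polygon.** We define points $\tilde v_j$ and weights $\tilde g_k$ using three groups of coordinates. Below, $i$ ranges over $\mathbb Z$.

1. The first group has $n$ coordinates. At time $j$ it equals $p_j+(-1)^j\mathbf 1$. Its weight in $\tilde g_k$ is $a_k$.
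2. The second group has three blocks of size $m+2$. Block $i\bmod3$ equals $z_i,\ z_i-2\operatorname{sign}(b_i),\ z_i$ at times $i,\ i+1,\ i+2$. In $\tilde g_k$, block $k\bmod3$ has weight $b_k$, and the other two have weight zero.
3. The third group has four blocks of size $m$. Block $i\bmod4$ equals $2\xi_i,\ 4\xi_i,\ 2\xi_i,\ 0$ at times $i-1,\ i,\ i+1,\ i+2$. In $\tilde g_k$, block $k\bmod4$ has weight $120\,\xi_k/m$, and the other three have weight zero.

At time $j$, each block of the second group is within $\ell_\infty$ distance $3$ of $z_j$. Put $\tilde v_\star=(p_0;\,z_0,z_0,z_0;\,0)$. Then $\|\tilde v_j-\tilde v_\star\|_\infty\le Q+3\le2Q$.

No coordinate changes by more than $2$ in one step. For the first group this follows from Lemma 3(a), and for the second from $\|z_{i+3}-z_i\|_\infty\le3/2$. Wherever $\tilde g_k$ is nonzero, $\tilde v_k-\tilde v_{k+1}$ equals $2\operatorname{sign}(\tilde g_k)$. Hence
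$$\|\tilde v_k-\tilde v_{k+1}\|_\infty=2,\qquad\langle\tilde g_k,\tilde v_k-\tilde v_{k+1}\rangle=2\|\tilde g_k\|_1,\qquad120\le\|\tilde g_k\|_1\le130.$$

**Separation from later points.** Let $k+2\le j\le N$. By (7), the first two groups contribute at least
$$\|p_k-p_j\|_2^2/W-2\|a_k\|_1-3\|b_k\|_1\ge\|p_k-p_j\|_2^2/W-26$$
to $\langle\tilde g_k,\tilde v_k-\tilde v_j\rangle$. Let $i\equiv k\pmod4$ satisfy $j-i\in\{-1,0,1,2\}$. The third group contributes $120(4-h\,c_{ki})\ge0$, where $h=2,4,2,0$, respectively. There are two cases.

- If $h=0$ or $i\not\equiv k\pmod W$, the third group contributes at least $420$.
- Otherwise $|j-i|\le1$, so $k<i\le N+1$ and $i=k+\ell W$ with $1\le\ell\le q^{n-1}$. Lemma 3(b) gives $\|p_k-p_j\|_2^2/W\ge1250$.

In both cases,
$$\langle\tilde g_k,\tilde v_k-\tilde v_j\rangle\ge394>3\|\tilde g_k\|_1.$$
This also holds for $j=\star$, where the first two groups contribute at least $-26$ and the third contributes $480$. It remains to set $v_j=\tilde v_j/2$ and $g_k=\tilde g_k/\|\tilde g_k\|_1$. ∎

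### C.3 Proof of Theorem 3

The conclusions of Lemma 4 are preserved when we append zero coordinates. They are also preserved when we place the vectors on the diagonal of a matrix and use the spectral norm and its dual. Let $\|\cdot\|$ denote the maximum norm or the spectral norm, accordingly.

**The objective.** Put $F_j=3^{-j}$ and $F_\star=0$, and define
$$f(x)=\min_\lambda\Big\{\sum_j\lambda_jF_j+\Big\|x-\sum_j\lambda_jv_j\Big\|\Big\},$$
where $\lambda$ ranges over probability vectors on $\{0,\dots,N,\star\}$. This function is convex, $1$-Lipschitz and nonnegative, and it vanishes only at $v_\star$. By Lemma 4(a), $\{f\le1\}\subseteq\mathcal B(v_\star,Q+1)$.

For $k<N$, let
$$\phi_k(x)=3^{-k}\big(1+\tfrac23\langle g_k,x-v_k\rangle\big).$$
Then $\phi_k(v_j)=F_j$ for $j\in\{k,k+1\}$. For every other $j$ we have $\phi_k(v_j)<F_j$. Indeed, Lemma 4(c) gives $\phi_k(v_j)<0$ for later $j$ and for $\star$. For $j<k$, we have $\phi_k(v_j)\le3^{-k}(1+\frac23(k-j))<3^{-j}$.

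Since $\phi_k$ is $\frac23$-Lipschitz, an optimal $\lambda$ in the definition of $f(x)$ satisfies
$$f(x)-\phi_k(x)\ge\sum_j\lambda_j\big(F_j-\phi_k(v_j)\big)+\frac13\Big\|x-\sum_j\lambda_jv_j\Big\|.$$
Thus $f\ge\phi_k$, with equality exactly on $[v_k,v_{k+1}]$.

**The run.** Suppose $\rho\ge2Q$. Put $M=\lfloor\rho/(Q+1)\rfloor\ge\rho/(4Q)$, $t=1/M$ and $x_0=v_0$. Then $f(x_0)=1$ and (1) holds.

Let $x=v_k+\frac iM(v_{k+1}-v_k)$ with $0\le i<M$. By Lemma 4(b), the point $x+t(v_{k+1}-v_k)$ minimizes $\phi_k$ over $\mathcal B(x,t)$. It is the only point of $[v_k,v_{k+1}]$ with that value of $\phi_k$, so it is the unique minimizer of $f$ over the ball.

The method therefore follows the polygon for $MN\ge\rho q^{n-1}$ steps. The function $f$ is affine on each edge, and $s\mapsto3^{-s}$ is convex, so
$$\Delta_K/\Delta_0\ge3^{-K/M}\ge3^{-4QK/\rho}\qquad\text{for }K\le\rho q^{n-1}.\tag{8}$$

**The parameters.** Given $d,\rho,K$ as in the theorem, put $T=K/\rho$ and $\sigma=T^{2/(d-1)}$. For $C\ge1$ we have $1\le\sigma\le\rho/C$. Choose
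$$n=d-7\lceil256\ln(d\rho)\rceil-6,\qquad q=\lceil T^{1/(n-1)}\rceil .$$
Since $\ln\rho\le\sqrt d$, we have $d-n=O(\sqrt d)$, and $n-1\ge d/2$ when $d_0$ is large. Consequently
$$T^{2/(n-1)}=\sigma\exp\Big(\frac{d-n}{n-1}\ln\sigma\Big)=O(\sigma).$$
Hence $Q\le C_1\sigma$ for an absolute constant $C_1\ge1$ that does not depend on $C$.

Take $C=5C_1$. Then $2Q\le\rho$, so $W\le d\rho$ and $n+7m+6\le d$. Also $K\le\rho q^{n-1}$. The construction thus fits in dimension $d$, and (8) gives
$$\Delta_K/\Delta_0\ge3^{-4C_1\sigma T}\ge\exp\big(-CT^{(d+1)/(d-1)}\big).\qquad∎$$

### C.4 Proof of Theorem 5

The upper bounds follow from the product bound and the proof of (iii) in Appendix B, both of which hold in every dimension.

For the lower bounds, index coordinates by $k=0,\dots,K-1$, and set
$$[x_j]_k=-|S_j-S_k|\quad(0\le j\le K),\qquad[x_\star]_k=-R_k.$$
Then $\|x_0-x_\star\|_\infty=D$ and $\|x_{j+1}-x_j\|_\infty=t_j$.

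Fix $0\le\sigma<\min_{J<K}\Pi_J/(S_K-S_J)$ and $\varepsilon\ge0$. Starting from $F_0=1$, define
$$s_k=\max\{\sigma,F_k/R_k\}+(K-k)\varepsilon,\qquad F_{k+1}=F_k-t_ks_k.$$
If $\varepsilon=0$, then $F_k=\Pi_k$ up to the first index $J<K$ with $F_J/R_J<\sigma$, and $s_k=\sigma$ from then on. Take $J=K$ if there is no such index. In either case $F_K=\Pi_J-\sigma(S_K-S_J)>0$. By continuity, $F_K>0$ for all small $\varepsilon\ge0$. For these $\varepsilon$, the ratios $F_k/R_k$ decrease, so $s_{k+1}\le s_k-\varepsilon$.

Put $\gamma_k=s_k-\varepsilon/2$ and $\phi_k(x)=F_{k+1}+\gamma_k([x]_k+t_k)$. Then $\phi_k(x_{k+1})=F_{k+1}$, and
$$\begin{aligned}
\phi_k(x_j)&\le F_{k+1}+\gamma_kt_k\le F_j&&(j\le k),\\
\phi_k(x_j)&=F_{k+1}-\gamma_k(S_j-S_{k+1})\le F_j&&(j\ge k+2),\\
\phi_k(x_\star)&=F_{k+1}-\gamma_k(R_k-t_k)\le0.
\end{aligned}$$
The last line uses $s_k\ge\gamma_k\ge F_k/R_k$. The final inequality in each line is strict when $\varepsilon>0$.

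Let $f=\max\{0,\phi_0,\dots,\phi_{K-1}\}$. Then $f(x_\star)=0$ and $f(x_{k+1})=F_{k+1}$. Since $f\ge\phi_k\ge F_{k+1}$ on $\mathcal B(x_k,t_k)$, the points $x_j$ form a BPM run. For $\sigma=\varepsilon=0$, it has $\Delta_0=1$ and $\Delta_K=\Pi_K$.

For $\varepsilon>0$, the function $f$ equals $\phi_k$ near $x_{k+1}$, vanishes near $x_\star$, and satisfies $f(x_0)<1$. Convolve it with a smooth, even probability density of sufficiently small support. The result is smooth and convex, retains these three properties, and still dominates $0$ and every $\phi_k$. The same points therefore form a run, with $\Delta_0<1$ and $\|\nabla f(x_K)\|_1=\gamma_{K-1}>\sigma$. Letting $\sigma$ increase to its upper limit completes the proof. ∎
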